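# Sharp Scaling Factors for Safe Bayesian Optimization in Linear Models of Co-Regionalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe multi-task Bayesian optimization inflates the posterior variance by a factor $\bar\beta$ to account for uncertain co-regionalization matrices. Consider $N$ observations on a $d$-dimensional domain and Matérn-type features whose smoothness ranges from $s$ to $\bar s$. The known factor can then grow like $N^{d/(2s+d)}$. We show that the order $N^\kappa$, with $1/\kappa=1+2s/d+s/\bar s$, suffices, however strongly the tasks are correlated. The bound holds for every adaptive sampling rule, at all iterations and without a discretization term. For well-conditioned matrices the exponent drops further. We prove that no estimator can improve either exponent.

**Keywords:** Gaussian processes, Bayesian optimization, safety guarantees, co-regionalization, adaptive sampling

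## 1. Introduction

Controllers for expensive plants are often tuned by Bayesian optimization (BO), which models the unknown cost by a Gaussian process (GP) and chooses each experiment from the results of earlier ones. If a simulator is available, a multi-task GP lets simulated evaluations replace real ones (Bonilla et al., 2007; Swersky et al., 2013). A standard choice is the linear model of co-regionalization (LMC), a sum of features that each carry their own matrix of task correlations (Álvarez et al., 2012).

On a fragile plant, an experiment may be run only once it is certified to be safe. The certificate is a uniform error bound
$$\mathbb P\{|f(x)-\mu(x)|\le\bar\beta^{1/2}\sigma(x)\ \ \forall x\in\mathcal X\}\ge1-\delta,$$
and a smaller $\bar\beta$ gives a larger safe region. For a known kernel, a logarithmic factor suffices (Srinivas et al., 2010; Lederer et al., 2019). Capone et al. (2022) allowed uncertain lengthscales. Lübsen and Eichler (2025) allowed an uncertain correlation matrix, and Lübsen and Eichler (2026) extended this to the LMC. Such uncertainty is a practical problem, since even the sign of a task correlation is often misestimated (Hvarfner et al., 2026).

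We show that the LMC factor can grow like $N^{d/(2s+d)}$. Up to logarithms, this is the Matérn information gain (Vakili, Khezeli and Picheny, 2021), which also governs frequentist bounds under adaptive sampling (Chowdhury and Gopalan, 2017). Vakili, Scarlett and Javidi (2021) asked whether that dependence is necessary. Lattimore (2023) and Hu and Simchi-Levi (2026) showed that it is for specially constructed kernels, and the latter leave Matérn kernels open. For a single Matérn task with estimated parameters, Wang (2026) bounds the normalized error of the fitted mean by a data-dependent sensitivity term.

In this manuscript, we determine the growth of the best scaling factor for LMCs with Matérn-type features. It is governed by two exponents,
$$\frac1\kappa=1+\frac{2s}{d}+\frac{s}{\bar s},\qquad \frac1{\kappa_0}=1+\frac{2s}{d-1}+\frac{s}{s-1}.\tag{1}$$
The second formula applies for $d\ge2$ and $s>1$, and then $\kappa_0<\kappa<d/(2s+d)$. Otherwise $\kappa_0$ denotes an arbitrarily small positive number. Theorem 7 gives the order $N^\kappa$ regardless of the conditioning of the matrices, and $N^{\kappa_0}$ for well-conditioned ones. Theorem 10 gives matching lower bounds.

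Several tools are borrowed. We use tree approximation (Cohen et al., 2001), localization of Matérn models to small cubes (Janz et al., 2020), and the transfer of bounds through likelihood ratios (Neiswanger and Ramdas, 2021; Wang, 2026). The lower bounds adopt Lattimore's idea of encoding earlier observations in later inputs. Here the encoding must also hide the correlation from the likelihood.

## 2. Preliminaries

### 2.1 The Linear Model of Co-Regionalization

Let $\mathcal S$ be the set of tuples $\Sigma=(\Sigma_1,\dots,\Sigma_H)$ of positive semidefinite $u\times u$ matrices with $\operatorname{tr}\Sigma_i\le u$. It contains all tuples of correlation matrices. Put $B_i=\Sigma_i^{1/2}$. For a latent function $\boldsymbol h=(\boldsymbol h_1,\dots,\boldsymbol h_H)$ with $\mathbb R^u$-valued parts, write $B\boldsymbol h=\sum_iB_i\boldsymbol h_i$.

**Assumption 1.** The domain $\mathcal X\subset\mathbb R^d$ is compact, and $\boldsymbol f=B\boldsymbol h$ for some $\Sigma\in\mathcal S$. The components of $\boldsymbol h$ are independent continuous centered GPs, and those of $\boldsymbol h_i$ have kernel $k_i$. The reproducing kernel Hilbert space (RKHS) of $k_i$ is the Sobolev space $\mathcal H^{s_i+d/2}(\mathbb R^d)$, with norms equivalent up to a factor $c_k$, and $0<s=s_1\le\dots\le s_H=\bar s$. The observations are $y_n=f_{t_n}(x_n)+\epsilon_n$ with independent $\mathcal N(0,1)$ noise. The input $x_n\in\mathcal X$ and the task $t_n$ are measurable functions of the earlier data and of an independent random seed.

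Matérn kernels of smoothness $s_i$ with any lengthscales qualify. The unit noise variance is a normalization. Constants $c,C>0$ depend only on $\mathcal X,u,H,(s_i),c_k$ and the exponents (1). We write $\|\cdot\|_U$ for the supremum norm on $U$.

After $N$ observations, let $\hat{\boldsymbol h}_\Sigma$ and $\boldsymbol\mu_\Sigma=B\hat{\boldsymbol h}_\Sigma$ be the posterior means under $\Sigma$, and $\boldsymbol\sigma_\Sigma$ the posterior standard deviation of $\boldsymbol f$. Let $\Gamma_\Sigma$ be the Gram matrix and $L_N(\Sigma)$ the $\mathcal N(0,\Gamma_\Sigma+I)$ density at $\boldsymbol y$. The sampling rule cancels in Bayes' formula. Hence the usual posterior formulas hold, and ratios of $L_N$ are likelihood ratios of the data.

With $\|\cdot\|_{\mathbb H}$ the latent RKHS norm, the variational form of the posterior variance is
$$\sigma_{\Sigma,t}(x)=\sup\Big\{|(B\boldsymbol\eta)_t(x)|:\ \|\boldsymbol\eta\|_{\mathbb H}^2+\sum_{n\le N}(B\boldsymbol\eta)_{t_n}(x_n)^2\le1\Big\}.\tag{2}$$
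The same formula holds for linear combinations of point values. Fix a smooth compactly supported $\chi_0$ equal to $1$ on $\mathcal X$, and let $b_t^2=\sum_i(\Sigma_i)_{tt}$. The test function $\boldsymbol\eta_i=\chi_0B_ie_t/b_t$ gives
$$\sigma_{\Sigma,t}(x)\ge c\,b_tN^{-1/2},\qquad\text{while}\qquad|(B\boldsymbol g)_t|\le b_t|\boldsymbol g|\ \text{ for every }\boldsymbol g.\tag{3}$$

### 2.2 Safety Guarantees

The result to be improved is the following. Vector inequalities are componentwise.

**Theorem 2 (Lübsen and Eichler, 2026).** *Let $\Sigma$ have a compactly supported hyper-prior on positive definite tuples, and let the base kernels be four times differentiable. Let $\mathcal C_\rho$ have posterior probability $1-\rho$, and select $\Sigma'\in\mathcal C_\rho$. With probability $(1-\delta)(1-\rho)$,*
$$|\boldsymbol f(x)-\boldsymbol\mu_{\Sigma'}(x)|\le(\nu+\gamma\beta^{1/2})\boldsymbol\sigma_{\Sigma'}(x)+\psi\qquad\forall x\in\mathcal X.$$

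Here $\beta=2\log(|\mathcal I|/\delta)$ for a grid $\mathcal I$, $\psi$ is the discretization error, and $\gamma^2=\max_{\Sigma\in\mathcal C_\rho}\max_i\|\Sigma_i\Sigma_i'^{-1}\|_2$. The term $\nu^2$ is the maximum over $\mathcal C_\rho$ of a squared RKHS distance between $\boldsymbol\mu_\Sigma$ and $\boldsymbol\mu_{\Sigma'}$, plus their squared differences at the data. For $H=1$, that distance is the norm of $\boldsymbol\mu_\Sigma-\boldsymbol\mu_{\Sigma'}$ in the RKHS of $\Sigma'k_1$.

### 2.3 Wavelets and Trees

Put $q=\lceil\bar s+d/2\rceil$ and fix a compactly supported tensor Daubechies basis of class $C^{q+1}$. A *cube of generation $j\ge0$* is a dyadic cube $Q$ of side $\ell_Q=2^{-j}$. Let $\varphi_Q$ be the vector of wavelets attached to $Q$, dilated without changing their height. For $j=0$ it includes the scaling function. With $c_Q(h)=\ell_Q^{-d}\int h\varphi_Q$ we have $h=\sum_Qc_Q(h)^\top\varphi_Q$. For $0<s'\le\bar s$ and $0<r\le1$,
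$$\|h\|_{\mathcal H^{s'+d/2}}^2\asymp\sum_Q\ell_Q^{-2s'}|c_Q(h)|^2,\qquad\|r^{s'}h((\cdot-z)/r)\|_{\mathcal H^{s'+d/2}}\le\|h\|_{\mathcal H^{s'+d/2}}.\tag{4}$$
The first relation is the wavelet characterization of Sobolev spaces (Meyer, 1992). The second is a change of variables in the Fourier integral.

The function $\varphi_Q$ vanishes outside the set $Q^*$ of points within distance $C\ell_Q$ of $Q$. This set lies in the corresponding set of the parent of $Q$, and each point belongs to boundedly many $Q^*$ per generation. We keep only the cubes in a fixed box with integer vertices. The box is so large that they give the full expansion within sup-distance $2$ of $\mathcal X$, and all pointwise estimates below refer to that region.

A *tree* is a finite nonempty set of cubes that contains the parents of its members. Let $\theta_Q(\boldsymbol h)$ stack the vectors $\ell_Q^{-s_i}c_Q(h_{i,t})$ over all $i$ and $t$, and define
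$$\|\boldsymbol h\|_*^2=\sup_{\mathcal T}\frac1{|\mathcal T|}\sum_{Q\in\mathcal T}|\theta_Q(\boldsymbol h)|^2 .$$
A scalar function is the case $H=u=1$. By (4), $\|\boldsymbol h\|_*\le C\|\boldsymbol h\|_{\mathbb H}$.

If $\|\boldsymbol h\|_*\le1$, the chain of ancestors of $Q$ gives $|\theta_Q|\le\sqrt{j+1}$. Summing geometric series yields the following for a component $h$ of $\boldsymbol h_i$.

- **(W1)** The absolute values of the terms of generation at least $j$ sum to at most $C\sqrt{j+1}\,2^{-js_i}$.
- **(W2)** For $s_i<|\alpha|\le q+1$, the partial sum up to generation $j$ has $\alpha$-th derivative at most $C\sqrt{j+1}\,2^{j(|\alpha|-s_i)}$. By Taylor's formula and (W1), on any box of side $O(2^{-j})$ the function $h$ is within $C\sqrt{j+1}\,2^{-js_i}$ of a polynomial of degree $\lfloor s_i\rfloor$.
- **(W3)** The Hölder norms of $h$ of non-integer order below $s_i$ are bounded.

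We also use Markov's polynomial inequality, $\|\partial^\alpha P\|_U\le Cr^{-|\alpha|}\|P\|_U$ for a box $U$ of side $r$.

## 3. Safe Bayesian Optimization for Matérn LMCs

### 3.1 A Seminorm for the Noise

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and is supported in $[-1,2]^d$. Let $\chi_W$ be its copy adapted to a cube $W$, so that $\chi_W$ is supported in the concentric triple $3W$. For a task $t$, a tree $\mathcal T$ and $W\in\mathcal T$, put
$$\phi_n=\mathbb 1\{t_n=t\}\,\chi_W(x_n)^2\,\big(\ell_Q^{s}\varphi_Q(x_n)\big)_{Q\in\mathcal T},\qquad V=I+\sum_{n\le N}\phi_n\phi_n^\top .$$
For $\boldsymbol v\in\mathbb R^N$ define
$$[\boldsymbol v]_N=\sup_{t,\mathcal T,W}\frac{\|\sum_nv_n\phi_n\|_{V^{-1}}}{(|\mathcal T|+\log\det V)^{1/2}} .$$
This is a seminorm, and $[\boldsymbol v]_N\le|\boldsymbol v|$. Inside $[\cdot]_N$, a function $\boldsymbol F$ stands for the vector $(F_{t_n}(x_n))_{n\le N}$.

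**Lemma 3.** *Let $S=\|\boldsymbol h\|_*+\sup_N[\boldsymbol\epsilon]_N$. Then $\mathbb E_\Sigma e^{cS^2}\le2$ for every $\Sigma$ and every sampling rule.*

*Proof.* A tree is specified by its roots and by the children kept at each cube, so at most $C^m$ trees have $m$ cubes. For each of them, (4) shows that $(\theta_Q(\boldsymbol h))_{Q\in\mathcal T}$ is Gaussian with dimension at most $Cm$ and covariance at most $CI$. Its squared norm therefore exceeds $vm$ with probability at most $C^me^{-cvm}$.

The $\phi_n$ are predictable. By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-e^{-vm}$,
$$\Big\|\sum_{n\le N}\epsilon_n\phi_n\Big\|^2_{V^{-1}}\le\log\det V+2vm\quad\text{for all }N.$$
A union bound over $t$, $\mathcal T$ and $W$ gives $\mathbb P(S^2>v)\le Ce^{-cv}$, and the claim follows. ∎

### 3.2 Localization

Theorem 2 measures the difference of two explanations of the data by its global RKHS norm. To bound the difference at one point $x$, we may first cut it off to a window of side $r$ and discard its detail below a scale $\ell$. In (2), the cutoff costs $r^{-2\bar s}$, the retained coefficients cost $(r/\ell)^d$, and the discarded detail costs $N\ell^{2s}$. Balancing the three gives $N^\kappa$. The next lemma makes this precise and also allows detail to be discarded early where the function is large.

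Let $M=N^{\kappa'}$ with $\kappa'\in\{\kappa,\kappa_0\}$, and $\ell=(M/N)^{1/(2s)}$. Put $j_{\max}=1+\log_2(N)/(2s)$. Choose $A=C\sqrt{\log N}$ so large that the errors in (W1) and (W2) for the components of $B'\boldsymbol g$ are at most $A2^{-js}$ whenever $\|\boldsymbol g\|_*\le1$, $\Sigma'\in\mathcal S$ and $j\le j_{\max}$.

**Lemma 4.** *Consider at most $N$ observations, with $N$ large. Let $\boldsymbol g$ be continuous with $\|\boldsymbol g\|_*\le1$ and $[B'\boldsymbol g]_N\le1$. Let $W\ni x$ be a cube of generation $j_0\le j_{\max}$ and side $r$. Put $U=3W$ and $J=\max\{j_0,\lceil\log_2(1/\ell)\rceil\}$. Suppose that $Z_j=U$ for $j\le j_0$, that $U\supset Z_{j_0+1}\supset\dots\supset Z_J$, and that*

*(a) $\|\boldsymbol g_i\|_U\le C\sqrt M\,r^{s_i}$ for all $i$;*

*(b) $Z_j$ is covered by $C(1+M2^{j-J})$ cubes of generation $j$, for $j_0<j\le J$;*

*(c) $|(B'\boldsymbol g)_t|\ge3A2^{-js}$ on $U\setminus Z_j$, for all $t$ and $j\le J$.*

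*Then $|B'\boldsymbol g(x)|\le C\sqrt M\,\boldsymbol\sigma_{\Sigma'}(x)$.*

The proof is given in Appendix B.

**Lemma 5.** *For at most $N$ observations, every $\Sigma'\in\mathcal S$, every continuous $\boldsymbol g$ and every $x\in\mathcal X$,*
$$|B'\boldsymbol g(x)|\le CN^{\kappa/2}\big(\|\boldsymbol g\|_*+[B'\boldsymbol g]_N\big)\boldsymbol\sigma_{\Sigma'}(x).$$
*If $H=u=1$ and $\Sigma'=1$, then $\kappa$ can be replaced by $\kappa_0$.*

*Proof.* By homogeneity, assume that both seminorms are at most $1$. Then $|\boldsymbol g|\le C$, so (3) settles bounded $N$. For large $N$, apply Lemma 4 with $M=N^\kappa$, $r\asymp M^{-1/(2\bar s)}$ and $Z_j=U$ for all $j$. Condition (a) holds because $\sqrt M r^{s_i}\ge c$, and (c) is void. By (1), $(r/\ell)^d\asymp M$, which gives (b). The second claim is proved in Appendix C. ∎

For two tuples, let $\gamma\in[1,\infty]$ be the smallest number with $\Sigma_i\preceq\gamma^2\Sigma_i'$ for all $i$. If $\Sigma,\Sigma'\in\mathcal C_\rho$, it is at most the $\gamma$ of Theorem 2. Let $\lambda$ be the smallest eigenvalue of $\Sigma_1'$. Define
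$$\Xi_N=\min\{\gamma^2N^\kappa,\ \lambda^{-1}N^{\kappa_0}\},\qquad S_N(\boldsymbol h,\Sigma)=\|\boldsymbol h\|_*+[\boldsymbol y-B\boldsymbol h]_N.$$
Bounds with $\Xi_N=\infty$ are void.

**Lemma 6.** *For all $\Sigma,\Sigma'\in\mathcal S$, all continuous $\boldsymbol h,\boldsymbol h'$ and all $x\in\mathcal X$,*
$$|B\boldsymbol h(x)-B'\boldsymbol h'(x)|\le C\,\Xi_N^{1/2}\big(S_N(\boldsymbol h,\Sigma)+S_N(\boldsymbol h',\Sigma')\big)\boldsymbol\sigma_{\Sigma'}(x).$$

*Proof.* The seminorm $[B\boldsymbol h-B'\boldsymbol h']_N$ is at most the sum of the two residual seminorms. If $\gamma<\infty$, then $B_i=B_i'T_i$ with $\|T_i\|\le\gamma$. Apply Lemma 5 to $\boldsymbol g_i=T_i\boldsymbol h_i-\boldsymbol h_i'$, which satisfies $B'\boldsymbol g=B\boldsymbol h-B'\boldsymbol h'$ and $\|\boldsymbol g\|_*\le\gamma\|\boldsymbol h\|_*+\|\boldsymbol h'\|_*$.

If $\lambda>0$, let $\sigma_0$ be the single-task posterior standard deviation for the kernel $k_1$ and the data of task $t$. Testing (2) with $\boldsymbol\eta_1=B_1'^{-1}e_t\eta$ and using $\lambda\le1$ gives $\sigma_{\Sigma',t}\ge\sqrt\lambda\,\sigma_0$. Now apply the second part of Lemma 5 to $g=(B\boldsymbol h-B'\boldsymbol h')_t$, for which $\|g\|_*\le C(\|\boldsymbol h\|_*+\|\boldsymbol h'\|_*)$. ∎

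### 3.3 The Uniform Error Bound

The number $\hat S_N(\Sigma)=S_N(\hat{\boldsymbol h}_\Sigma,\Sigma)$ depends only on $\Sigma$ and the data. Given a hyper-prior, let $\mathcal C_\rho^\star$ be the set on which $\hat S_N$ does not exceed its posterior $(1-\rho)$-quantile. This set has posterior probability at least $1-\rho$. Further, let $\Delta_N(\Sigma')=\log\sup_{\mathcal S}L_N-\log L_N(\Sigma')$.

**Theorem 7.** *Let Assumption 1 hold, let $\delta,\rho\in(0,1)$, and consider the bound*
$$|\boldsymbol f(x)-\boldsymbol\mu_{\Sigma'}(x)|\le\bar\beta^{1/2}\boldsymbol\sigma_{\Sigma'}(x)\quad\forall x\in\mathcal X,\qquad\bar\beta=C\Lambda\min\{\gamma^2N^\kappa,\lambda^{-1}N^{\kappa_0}\}.\tag{5}$$

*(i) Let $\Sigma$ be drawn from any hyper-prior on $\mathcal S$. With probability at least $1-\delta$, (5) holds for all $N\ge1$ and all $\Sigma'\in\mathcal C_\rho^\star$, with $\Lambda=\log(e/(\delta\rho))$.*

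*(ii) Let $\Sigma\in\mathcal S$ be fixed. With probability at least $1-\delta$, (5) holds for all $N\ge1$ and all $\Sigma'\in\mathcal S$, with $\Lambda=\log(eN/\delta)+\Delta_N(\Sigma')$.*

Part (i) covers a posterior draw of $\Sigma'$ with probability $(1-\delta)(1-\rho)$. Part (ii) needs no hyper-prior and covers the maximum likelihood estimate, for which $\Delta_N=0$.

*Proof.* The true pair satisfies $S_N(\boldsymbol h,\Sigma)\le S$. By Lemma 3, $S^2\le C\log(e/\delta)$ with probability at least $1-\delta/2$. By Lemma 6, it remains to show $\hat S_N(\Sigma')^2\le C\Lambda$ with probability at least $1-\delta/2$. The function $S_N(\cdot,\Sigma)$ is convex and determined by the data $\mathcal D_N$, so Jensen's inequality gives
$$e^{c\hat S_N(\Sigma)^2}\le\mathbb E_\Sigma\big[e^{cS^2}\mid\mathcal D_N\big].\tag{6}$$

(i) By (6), the posterior mean of $e^{c\hat S_N(\Sigma)^2}$ is at most $\mathbb E[e^{cS^2}\mid\mathcal D_N]$. This is a nonnegative martingale with mean at most $2$. By Ville's inequality, it stays below $4/\delta$ with probability at least $1-\delta/2$. On that event, the posterior $(1-\rho)$-quantile of $c\hat S_N^2$ is at most $\log(4/(\delta\rho))$ for all $N$.

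(ii) For each fixed $\Sigma''$, a change of measure and (6) give
$$\mathbb E_\Sigma\big[e^{c\hat S_N(\Sigma'')^2}L_N(\Sigma'')/L_N(\Sigma)\big]\le2.$$
Take an $N^{-2}$-net of $\mathcal S$ in the distance $\max_i\|B_i-B_i'\|$, with at most $(CN^2)^{Hu^2}$ points. Markov's inequality and a union bound show that, with probability at least $1-\delta/4$,
$$c\hat S_N(\Sigma'')^2\le C\log(eN/\delta)+\Delta_N(\Sigma'')\tag{7}$$
for all $N$ and all points of the $N$-th net.

With probability at least $1-\delta/4$ we also have $|\boldsymbol y|^2\le CN\log(e/\delta)$ for all $N$. This follows from $|\boldsymbol f|\le CS$ and from Ville's inequality for $2^{-N/2}\exp(\sum_{n\le N}\epsilon_n^2/4)$.

The residual vector under $\Sigma'$ is $\boldsymbol v=(\Gamma_{\Sigma'}+I)^{-1}\boldsymbol y$, and $\hat{\boldsymbol h}_{\Sigma',i}=\sum_nv_nk_i(\cdot,x_n)B_i'e_{t_n}$. Moving to the nearest net point changes $\Gamma_{\Sigma'}$ by at most $C/N$ in operator norm. It therefore changes $\boldsymbol v$ by at most $C|\boldsymbol y|/N$, and $\hat{\boldsymbol h}_{\Sigma'}$ by at most $C|\boldsymbol y|/\sqrt N$ in RKHS norm. Hence $\hat S_N$ changes by at most $C\sqrt{\log(e/\delta)}$. Likewise, $\log L_N$ changes by at most $C(1+|\boldsymbol y|^2/N)$. So (7) extends to all of $\mathcal S$, with other constants. ∎

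The constant $C$ is not explicit. The same rate is attained by a version of Theorem 2 that does not involve it.

**Corollary 8.** *Theorem 2 remains valid when $\nu$ is replaced by*
$$\nu_\star=\sup_{\Sigma\in\mathcal C_\rho}\ \sup_{x,t}\frac{|\mu_{\Sigma,t}(x)-\mu_{\Sigma',t}(x)|}{\sigma_{\Sigma',t}(x)},$$
*and $\nu_\star\le\nu$ for every data set. Under Assumption 1 and with $\mathcal C_\rho=\mathcal C_\rho^\star$, with probability at least $1-\delta$ and for all $N$, $\nu_\star^2$ is at most the $\bar\beta$ of Theorem 7(i), evaluated at the $\gamma$ of Theorem 2.*

*Proof.* Lübsen and Eichler (2026) prove $|\boldsymbol\mu_\Sigma-\boldsymbol\mu_{\Sigma'}|\le\nu\boldsymbol\sigma_{\Sigma'}$ on $\mathcal C_\rho$ and use $\nu$ only through this inequality. For the rate, apply Lemma 6 to $\hat{\boldsymbol h}_\Sigma$ and $\hat{\boldsymbol h}_{\Sigma'}$, and use the bound on $\hat S_N$ from the proof of (i). ∎

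## 4. Comparison and Optimality

In this section $\mathcal X$ has nonempty interior. The *two-task model* has $H=1$, $u=2$ and a Matérn kernel $k$ of smoothness $s$. Its hyper-prior is uniform on the two correlation matrices $\Sigma^\pm$ with off-diagonal entry $\pm a$, for a fixed $0<a<1$. Constants may now depend on $a$.

**Proposition 9.** *In the two-task model with $\rho<1/2$, evaluate task 2 on a regular grid of $N=n^d$ points in a fixed cube. Then $\nu^2\ge cN^{d/(2s+d)}$ with probability tending to one.*

*Proof.* The data carry no information on the sign, so $\mathcal C_\rho$ contains both matrices. With $\hat g$ the posterior mean of task 2, we have $\boldsymbol\mu_{\Sigma^\pm}=(\pm a\hat g,\hat g)$. Hence $\nu^2\ge4a^2\|\hat g\|_{\mathbb H}^2$.

The norm $\|\hat g\|_{\mathbb H}^2$ is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $\Gamma(\Gamma+I)^{-1}$. Its mean is $\sum_n\sigma_2^2(x_n)$, and its variance is at most twice the mean. Testing (2) with a bump of width $\ell=N^{-1/(2s+d)}$ and height $\ell^s$ gives $\sigma_2^2(x_n)\ge c\ell^{2s}$. Chebyshev's inequality finishes the proof. ∎

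The improvement is therefore polynomial. Table 1 lists some exponents. For features of equal smoothness, $\kappa<1/2$ in every dimension, whereas $d/(2s+d)$ tends to $1$.

*Table 1. Growth exponents of the scaling factor for $s=\bar s=5/2$.*

| $d$ | Theorem 2 (Proposition 9) | $\kappa$ | $\kappa_0$ |
|---|---|---|---|
| 1 | 1/6 | 1/7 | arbitrarily small |
| 2 | 2/7 | 2/9 | 3/23 |
| 4 | 4/9 | 4/13 | 3/13 |
| 10 | 2/3 | 2/5 | 9/29 |

**Theorem 10.** *In each setting below there are $c,\delta_0>0$ such that, for every large $N$, some sampling rule has the following property. If $\Sigma$ is uniform on $\{\Sigma^+,\Sigma^-\}$, then every estimator $\hat f$ satisfies*
$$\mathbb P\Big\{\exists x\in\mathcal X:\ |f_1(x)-\hat f(x)|\ge cN^{\kappa'/2}\max_\pm\sigma_{\Sigma^\pm,1}(x)\Big\}\ge\delta_0 .$$

*(a) $\kappa'=\kappa$, for any $d\ge1$ and $0<s\le\bar s$. Here $u=H=3$, the base kernels are stationary with smoothness $s,s,\bar s$, and the matrices are positive definite with $\Sigma_i^\pm\preceq3\Sigma_i^\mp$. The kernels and matrices depend on $N$, but $c_k$ does not.*

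*(b) $\kappa'=\kappa_0$, for any $d\ge2$ and $s>1$, in the fixed two-task model.*

The proof is given in Appendix D. For fixed $\delta<\delta_0$ and $\rho$, both terms of Theorem 7(i) are thus optimal up to constant factors.

The two bounds have different causes. In (a), the choice between two almost identical tasks hides the correlation, and this works even for $d=1$. In (b), the real task is evaluated on a surface determined by the simulator's prediction.

## 5. Conclusion

For LMCs with Matérn-type features, the scaling factor for uncertain correlation matrices has worst-case order $N^\kappa$, and order $N^{\kappa_0}$ for well-conditioned matrices with $d\ge2$ and $s>1$. Both are polynomially below the growth of the earlier factor. The new bound holds at all iterations, has no discretization term and admits singular matrices.

The analysis gives no rate for squared exponential features, and the lower bounds concern small failure probabilities. Explicit constants, and the exact transition between the two exponents as $\lambda$ decreases, remain open.

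## Appendix A. Supplementary Material

The first lemma is a known type of covering estimate, see Yomdin (2011). We include a short proof.

**Lemma A.1.** *Let $P$ have degree at most $p$, where $p\ge1$, and supremum norm $1$ on $[0,1]^d$.*

*(i) For dyadic $\tau$, the set $\{|P|\le\tau^p\}$ meets at most $C\tau^{1-d}$ dyadic subcubes of side $\tau$.*

*(ii) Split $[0,1]^d$ into $n^d$ congruent cells, and pick one point $z_l$ in each of at least a quarter of them. Then $\sum_lP(z_l)^2\ge cn^d$ for large $n$.*

*Proof.* (i) Let $D$ be a large constant. We may assume $D\tau\le1$. Call $z$ exceptional if $|\partial^\alpha P(z)|<D\tau|\partial_i\partial^\alpha P(z)|$ for some $\alpha$ and $i$. On the line through $z$ in direction $e_i$, the logarithmic derivative shows that $z$ is within $pD\tau$ of a complex root of the restriction of $\partial^\alpha P$. By Fubini's theorem, the exceptional points have volume at most $CD\tau$.

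At any other point, $|\partial^\alpha P(z)|\le(D\tau)^{-|\alpha|}|P(z)|$ for all $\alpha$. Taylor's formula gives $|P(z)|\ge c(D\tau)^p$. It also shows that $P$ changes by at most $(e^{d/D}-1)|P(z)|$ within the subcube of $z$. For large $D$, that subcube misses $\{|P|\le\tau^p\}$. Hence every subcube that meets this set consists of exceptional points.

(ii) For a small fixed $\tau$ and $n\ge1/\tau$, part (i) shows that at most an eighth of the cells meet $\{|P|\le\tau^p\}$. ∎

**Lemma A.2.** *Let $U_l$ be congruent cubes of side $\ell\asymp2^{-j}$ with disjoint interiors, not necessarily dyadic. Let $n'$ count the cubes $Q$ of generation at most $j$ for which $Q^*$ meets some $U_l$. For continuous $h$ with $\|h\|_*<\infty$, there are polynomials $P_l$ of degree at most $q$ and numbers $E_l(h)$ such that*
$$\|h-P_l\|_{U_l}\le\ell^sE_l(h),\qquad\sum_lE_l(h)^2\le C\min\{\|h\|^2_{\mathcal H^{s+d/2}},\ n'\|h\|_*^2\}.$$
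*If $s>1$, then also $\|\nabla(h-P_l)\|_{U_l}\le\ell^{s-1}E_l(h)$. The same holds with $\bar s$ in place of $s$.*

*Proof.* Let $P_l$ be the Taylor polynomial, at the center of $U_l$, of the partial sum up to generation $j$. Let $a_{l,i}$ be the largest $|\theta_Q|$ in generation $i$ with $Q^*\cap U_l\ne\emptyset$. Put $s'=s-1$ if $s>1$ and $s'=s$ otherwise. Termwise estimates show that we may take
$$E_l=C\sum_{i\le j}2^{-(j-i)(q+1-s)}a_{l,i}+C\sum_{i>j}2^{-(i-j)s'}a_{l,i}.$$
Let $\mathcal Q_i$ contain one maximizing cube for each $l$. A member of $\mathcal Q_i$ serves at most $C2^{d(j-i)_+}$ indices $l$, and $q+1-s>d/2$. Minkowski's inequality therefore gives
$$\Big(\sum_lE_l^2\Big)^{1/2}\le C\sum_i2^{-c|i-j|}\Big(\sum_{Q\in\mathcal Q_i}|\theta_Q|^2\Big)^{1/2}.$$
The first bound follows from (4). The second follows because $\mathcal Q_i$ lies in a tree with at most $Cn'(1+(i-j)_+)$ cubes. ∎

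## Appendix B. Proof of Lemma 4

**Step 1: the tree.** Let $\mathcal T_0$ consist of the cubes $Q$ of generation $j\le J$ with $Q^*\cap Z_j\ne\emptyset$. It is a tree because the $Z_j$ are nested, and it contains $W$. By (b), it has at most $C(1+M2^{j-J})$ cubes of generation $j$. Since $J\le C\log N$, we get $|\mathcal T_0|\le CM$.

Call a cube of generation $j_Q>J$ *large* if it descends from a generation-$J$ cube of $\mathcal T_0$ and $|\theta_Q(\boldsymbol g)|^2>2(j_Q-J)$. For a finite family of large cubes, let $m=\sum(j_Q-J)$. Adding them and their ancestors to $\mathcal T_0$ gives a tree with at most $|\mathcal T_0|+m$ cubes. Hence $2m\le|\mathcal T_0|+m$.

So there are finitely many large cubes. Adding all of them and their ancestors gives a tree $\mathcal T$ with $|\mathcal T|\le2|\mathcal T_0|\le CM$. Let $\boldsymbol g_{\mathcal T}$ be the part of the expansion of $\boldsymbol g$ indexed by $\mathcal T$.

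**Step 2: approximation.** Fix $t$, and put $F=(B'\boldsymbol g)_t$ and $F_{\mathcal T}=(B'\boldsymbol g_{\mathcal T})_t$. With $b_t$ formed from $\Sigma'$, we claim
$$|F-F_{\mathcal T}|\le\tfrac12|F_{\mathcal T}|+Cb_t\sqrt{M/N}\quad\text{on }U.\tag{8}$$
At $z\in Z_J$, every omitted cube that contributes has generation $j>J$ and is not large. Thus
$$|\boldsymbol g-\boldsymbol g_{\mathcal T}|(z)\le C\sum_{j>J}\sqrt{j-J}\,2^{-js}\le C\sqrt{M/N},$$
and (3) applies. At any other $z\in U$, let $j$ be the first index with $z\notin Z_j$. All contributing cubes of generation below $j$ lie in $\mathcal T$. By (c), $|F-F_{\mathcal T}|(z)\le A2^{-js}\le|F(z)|/3$. This proves (8).

**Step 3: the data term.** Let $V$ belong to $(t,\mathcal T,W)$, and let $V_j$ be its diagonal block of generation $j$. Then
$$\operatorname{tr}(V_j-I)\le CN2^{-2js}\le CM2^{2s(J-j)}.$$
For $j>J$, this also bounds $\log\det V_j$. For $j\le J$, use the increasing bound $\log\det V_j\le n\log(1+\operatorname{tr}(V_j-I)/n)$, valid for any $n$ at least the size of the block. It gives $\log\det V_j\le C(1+M2^{j-J})(1+J-j)$. By Fischer's inequality, $\log\det V\le\sum_j\log\det V_j\le C(J^2+M)\le CM$.

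Let $Y^2=\sum_{n:t_n=t}(\chi_WF_{\mathcal T})(x_n)^2$. At the inputs of task $t$ we have $\chi_W^2F_{\mathcal T}=\vartheta^\top\phi_n$ for a vector $\vartheta$ with $|\vartheta|^2\le C|\mathcal T|$. Hence $\vartheta^\top V\vartheta\le CM+Y^2$, and $[B'\boldsymbol g]_N\le1$ gives
$$\Big|\sum_{n:t_n=t}(\chi_W^2F_{\mathcal T}F)(x_n)\Big|\le C\sqrt M(\sqrt M+Y).$$
Together with (8) and the Cauchy–Schwarz inequality, this yields $Y^2\le\frac12Y^2+C\sqrt M(\sqrt M+Y)$. Therefore $Y^2\le CM$.

**Step 4: the RKHS norm.** Split a component of the $i$-th part of $\boldsymbol g_{\mathcal T}$ into generations at most $j_0$ and the rest. Rescale $W$ to the unit cube and divide by $r^{s_i}$.

On $U$, the first piece is the full partial sum. After rescaling, it is bounded by $C\sqrt M$, by (a) and (W1). Its derivatives of order above $s_i$ are at most $C\sqrt{\log N}$, by (W2). Taylor's formula and Markov's polynomial inequality bound the intermediate derivatives by $C\sqrt M$.

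The rescaled second piece is a wavelet series with the same normalized coefficients. By (4), its Sobolev norm is at most $C\sqrt{|\mathcal T|}$.

Multiplication by $\chi$ is bounded on Sobolev spaces. Scaling back with (4), we find that $\boldsymbol\eta=\chi_W\boldsymbol g_{\mathcal T}$ satisfies $\|\boldsymbol\eta\|_{\mathbb H}^2\le CM$.

Now use $\boldsymbol\eta$ in (2), with Step 3 for every task. Since $\chi_W(x)=1$, we obtain $|F_{\mathcal T}(x)|\le C\sqrt M\sigma_{\Sigma',t}(x)$. By (8) and (3), the same bound holds for $F(x)$. ∎

## Appendix C. Proof of Lemma 5, Second Claim

Let $M=N^{\kappa_0}$, and assume that both seminorms of the scalar function $g$ are at most $1$. By (3), we may assume that $N$ is large and $|g(x)|\ge\sqrt{M/N}$.

**The window.** Take a chain of cubes $W_j\ni x$. Let $j_0$ be the first index with $\|g\|_{3W_j}\ge\sqrt M2^{-js}$. Then $j_0\ge1$ because $|g|\le C$, and $j_0\le j_{\max}$ because $|g(x)|\ge\sqrt{M/N}$. With $W=W_{j_0}$, minimality gives
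$$\sqrt Mr^s\le\|g\|_U\le2^s\sqrt Mr^s,$$
so (a) holds. For $j>j_0$ put $Z_j=\{z\in U:|g(z)|\le3A2^{-js}\}$, so that (c) holds. It remains to prove (b), and we may assume $Z_{j_0+1}\ne\emptyset$.

The oscillation of $g$ on $U$ is then at least $\frac12\sqrt Mr^s$. For $s\le1$, termwise estimates bound this oscillation by $C(\log N)^{3/2}r^s$, a contradiction. So $s>1$. By (W3) the oscillation is at most $Cr$, whence
$$r\le CM^{-1/(2(s-1))}.\tag{9}$$

**The function $g$ stays large on subcubes.** Put $p=\lfloor s\rfloor$. Let $P_U$ and $P_Q$ be the polynomials from (W2) for $U$ and for the cubes $Q\subset U$ of generation $j\in[j_0,J]$. Fix such a $Q$ and a point $z\in Q$. Since $\|P_U\|_U\ge\frac12\sqrt Mr^s$, Taylor's formula provides $|\alpha|\le p$ with $|\partial^\alpha P_U(z)|\ge c\sqrt Mr^{s-|\alpha|}$.

Follow the chain of cubes from $U$ down to $Q$. At generation $i$, consecutive polynomials differ by at most $CA2^{-is}$. Their $\alpha$-th derivatives thus differ by at most $CA2^{-i(s-|\alpha|)}\le CAr^{s-|\alpha|}$. The chain has length $O(\log N)$, so $|\partial^\alpha P_Q(z)|\ge c\sqrt Mr^{s-|\alpha|}$ for large $N$. Markov's polynomial inequality gives $\|P_Q\|_Q\ge c\sqrt M2^{-js}$.

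**Counting.** Let $0<j'-j\le\log_2(M)/(4p)$. On $Z_{j'}\cap Q$ we have
$$|P_Q|\le4A2^{-js}\le M^{-1/4}\|P_Q\|_Q\le2^{-(j'-j)p}\|P_Q\|_Q.$$
By Lemma A.1(i), this set is covered by $C2^{(j'-j)(d-1)}$ cubes of generation $j'$. Every generation up to $J$ is reached from $j_0$ in a bounded number of such steps. Hence $Z_j$ is covered by $C(r2^j)^{d-1}$ cubes.

For $d=1$ this is (b). For $d\ge2$, (9) and (1) give $(r/\ell)^{d-1}\le CM$, which again yields (b). Lemma 4 completes the proof. ∎

## Appendix D. Proof of Theorem 10

Translate $\mathcal X$ so that $0$ is an interior point. In both constructions a simulator task is evaluated first, and the law of these data does not depend on the sign. On the failure events below, the rule continues arbitrarily.

### D.1 A two-point argument

Condition on the simulator data. Suppose that the other tasks equal $\pm(\boldsymbol G+\boldsymbol G_0)+\boldsymbol w$, where

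- $\boldsymbol w$ is a centered GP whose law does not depend on the sign;
- $\boldsymbol G_0$ has norm at most $C$ in the RKHS of $\boldsymbol w$;
- $\boldsymbol G$ vanishes at all remaining input–task pairs, which are determined by the simulator data.

Then, at any point $x_*$ determined by these data, every estimator of $f_1$ errs by at least $|G_1(x_*)|$ with conditional probability at least $\frac14e^{-C^2}$.

To see this, first delete $\boldsymbol G_0$. The two signs then produce identical data from the same $\boldsymbol w$ and noise, while the values $f_1(x_*)$ differ by $2|G_1(x_*)|$. So the two error probabilities satisfy $\tilde p_++\tilde p_-\ge1$. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, the actual error probabilities satisfy $p_\pm\ge e^{-C^2}\tilde p_\pm^2$. Averaging over the sign proves the claim.

It thus suffices to construct such a decomposition, with probability at least $3/4$, in which $|G_1(x_*)|\ge c\sqrt M\sigma_{\Sigma^\pm,1}(x_*)$ and $M\asymp N^{\kappa'}$.

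### D.2 Part (a)

**The model.** Let $M=n^d$, $r=M^{-1/(2\bar s)}$, $\ell=r/n$ and $R=\lceil\ell^{-2s}\rceil$. By (1), $MR\asymp M^{1/\kappa}$. The rule will use $O(MR)$ evaluations, so we can take $M\asymp N^\kappa$.

Let $k$ and $\bar k$ be Matérn kernels of smoothness $s$ and $\bar s$. Let $k_0$ be a smooth positive definite function supported in $[-\frac14,\frac14]^d$ with $k_0(0)=1$, and put $k_\ell(x,x')=\ell^{2s}k_0((x-x')/\ell)$. Its spectral density is at most $C(\ell^{-2}+|\xi|^2)^{-s-d/2}$, so $k_\ell\preceq Ck$. The base kernels $k$, $k+k_\ell$ and $\bar k$ therefore satisfy Assumption 1 with bounded $c_k$.

With $e=e_1+e_2$, $P=ee^\top+e_3e_3^\top$ and $E=ee_3^\top+e_3e^\top$, put
$$\Sigma_1^\pm=P\mp E/2,\qquad\Sigma_2^\pm=P\pm E/2,\qquad\Sigma_3^\pm=\varepsilon^2e_1e_1^\top,\qquad\varepsilon=c_1\ell^s,$$
where $c_1$ is a small constant. These matrices lie in $\mathcal S$ and satisfy $\Sigma_i^\pm\preceq3\Sigma_i^\mp$. We have $\boldsymbol f=(h+\varepsilon\bar h,\ h,\ g)$. Here $h$ and $g$ have kernel $2k+k_\ell$ and cross-covariance $\pm k_\ell/2$, and $\bar h$ is independent of them with kernel $\bar k$.

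**The rule.** Split $[0,r]^d$ into $M$ cells of side $\ell$ with centers $z_l$. Evaluate task 3 at each center $R$ times. Let $\bar{\boldsymbol y}$ be the vector of averages and $\boldsymbol v=\operatorname{Cov}(\bar{\boldsymbol y})^{-1}\bar{\boldsymbol y}$. The conditional mean of $h$ is $\pm F$, where $F=\frac12\sum_lv_lk_\ell(\cdot,z_l)$. Its conditional covariance does not depend on the sign.

Take a finite difference of $\bar{\boldsymbol y}$ of fixed order $m>s$ along a grid line starting at $z_l$. Its variance is at most
$$C/R+C\ell^{2s}\int|1-e^{\mathrm i\xi_1}|^{2m}|\xi|^{-2s-d}\,d\xi\le C\ell^{2s}.$$
Hence $\operatorname{Var}v_l=1/\operatorname{Var}(\bar y_l\mid\bar{\boldsymbol y}_{-l})\ge c\ell^{-2s}$, and the Gaussian variable $F(z_l)=\ell^{2s}v_l/2$ has standard deviation at least $c\ell^s$.

For small $c_1$, Markov's inequality shows that $|F(z_l)|\ge\varepsilon$ in at least half of the cells, with probability at least $3/4$. There is then a sign $\varsigma$ with $\varsigma F(z_l)\ge\varepsilon$ in at least a quarter of the cells. Call these cells good. By continuity, each contains a point $p_l$ with $F(p_l)=\varsigma\varepsilon$.

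Fix a finite set $\mathcal P\subset(\frac14,\frac12)^d$ on which no nonzero polynomial of degree at most $q$ vanishes. In each good cell, evaluate task 1 at $p_l$ and task 2 at every point of $z_l+\ell\mathcal P$, each $R$ times. Spend the remaining evaluations, at least $MR$, on task 2 at $x_*=0$.

The function $F$ vanishes at all inputs of task 2. So D.1 applies to $(f_1,f_2)$ with $\boldsymbol G=(F-\varsigma\varepsilon\chi_0,\ F)$ and $\boldsymbol G_0=(\varsigma\varepsilon\chi_0,\ 0)$. The norm of $\boldsymbol G_0$ is at most the $\bar k$-norm of $\chi_0$, and $|G_1(0)|=\varepsilon$.

**The variance.** Dropping the data of task 3 can only increase the variance. Let $(\eta,\bar\eta)$ be admissible in (2) for the latent pair $(h,\bar h)$ and the remaining data. Then $|\eta(0)|\le(MR)^{-1/2}$. By Lemma A.2 and the choice of $\mathcal P$,
$$|\eta(p_l)|\le C\ell^sE_l(\eta)+C\max_{z_l+\ell\mathcal P}|\eta|.$$
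Summing over good cells gives $\sum_l\eta(p_l)^2\le C\ell^{2s}$. Since also $\sum_l(\eta+\varepsilon\bar\eta)(p_l)^2\le1/R$, we get $\sum_l\bar\eta(p_l)^2\le C$.

By Lemma A.2 for the single cube $[0,r]^d$, the function $\bar\eta$ is within $Cr^{\bar s}=CM^{-1/2}$ of a polynomial $\pi$. Thus $\sum_l\pi(p_l)^2\le C$, and Lemma A.1(ii) gives $|\pi(0)|\le CM^{-1/2}$. Therefore $\sigma_{\Sigma^\pm,1}(0)\le C\varepsilon M^{-1/2}$, as required.

**Positive definiteness.** Keep the rule and replace $\Sigma_i^\pm$ by $(1-\tau)\Sigma_i^\pm+\tau I$. This replaces $\boldsymbol f$ by $\sqrt{1-\tau}\boldsymbol f+\sqrt\tau\boldsymbol f'$ with an independent continuous GP $\boldsymbol f'$. Let $\tau\to0$ with $N$ fixed. The new function converges uniformly to $\boldsymbol f$, and the joint law of $\boldsymbol f$ and the data converges in total variation. The posterior variances converge uniformly over designs. So the claim persists for small $\tau$, with smaller constants. ∎

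### D.3 Part (b)

Let $r=M^{-1/(2(s-1))}$, $\ell=rM^{-1/(d-1)}$, $R=\lceil\ell^{-2s}\rceil$ and $U=[-r,r]^d$. Then $MR\asymp M^{1/\kappa_0}$, and the rule will again use $O(MR)$ evaluations. Write $g=f_2$ and $x=(z,x_d)$.

Fix $0<\alpha<\min\{1,s-1\}/2$ with $s-\alpha\notin\mathbb N$, and put $\vartheta=r^\alpha+M^{-1/5}$. Fix an integer $n_1$ with $\vartheta^{n_1}=o(\ell^{s-1})$ as $M\to\infty$, and put $m=q^{n_1+1}+1$. The weights $\omega_i=(-1)^i\binom mi$, $0\le i\le m$, annihilate all polynomials in $i$ of degree below $m$.

**Stage 1.** Define $\ell_1\in[\ell,r]$ by $\ell_1^{2s+d}=r\ell^{2s+d-1}$. Evaluate $g$ on a grid in $U$ of spacing comparable to $\ell_1$, with $\lceil\ell_1^{-2s}\rceil$ repetitions. This takes $O(MR)$ evaluations. Moreover,
$$\ell_1^s\le r^{s-1}\ell\,M^{1/((d-1)(2s+d))}\le M^{-1/4}\ell.$$

Let $\hat g_1$ and $\hat g_2$ be the posterior means of $g$ after stages 1 and 2. By (W2) and Lemma 3, piecewise polynomial interpolation of the averages has expected uniform error at most $C\sqrt{\log M}\,\ell_1^s$ on $U$. By Jensen's inequality, both posterior means are equally close to this interpolant in expectation. Also $\mathbb E\|\hat g_1\|_*,\mathbb E\|\hat g_2\|_*\le C$. So with probability at least $0.9$,
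$$\|\hat g_1\|_*+\|\hat g_2\|_*\le C,\qquad\|\hat g_2-\hat g_1\|_U\le C\sqrt{\log M}\,\ell_1^s.\tag{10}$$

Let $T$ be the Taylor polynomial of $\hat g_1$ at $0$ of degree $\lfloor s-\alpha\rfloor$. Put $F_1=\hat g_1-T+x_d$ and $F=\hat g_2-T+x_d$. By (W3), (10) and the inequality $\|\nabla v\|_U\le C(\|v\|_U/r+r^\alpha\|v\|_{C^{1+\alpha}})$, we have on $U$
$$|F-x_d|\le Cr^{s-\alpha},\qquad|\nabla F-e_d|\le C\vartheta,\qquad|F-F_1|\le C\vartheta\ell.$$
The first two bounds hold for $F_1$ as soon as $\|\hat g_1\|_*\le C$. The zero sets of $F_1$ and $F$ in $U$ are thus graphs of $C\vartheta$-Lipschitz functions $\zeta_1(z)$ and $\zeta(z)$. Both are bounded by $Cr^{s-\alpha}$, and $|\zeta-\zeta_1|\le C\vartheta\ell$.

**Stages 2 and 3.** Split $[-r/2,r/2]^{d-1}$ into congruent cells with side between $4m\ell$ and $8m\ell$. Their number is of order $M$, and we call their centers $z_l$. For $0\le i\le m$, put
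$$p_{l,i}=(z_l+i\ell e_1,\ \zeta_1(z_l)),\qquad p'_{l,i}=(z_l+i\ell e_1,\ \zeta(z_l+i\ell e_1)).$$
Stage 2 evaluates $g$ at each $p_{l,i}$ $R$ times, which determines $\zeta$. Stage 3 evaluates task 1 at each $p'_{l,i}$ $R$ times, and spends the remaining evaluations, at least $MR$, on task 1 at $(0,\zeta(0))$.

Given the simulator data, $f_1=\pm a\hat g_2+w$, where the covariance of $w$ does not depend on the sign and dominates $(1-a^2)k$. So D.1 applies with $G_0=a\chi_0(T-x_d)$ and $G=a\hat g_2-G_0$, which equals $aF$ on $U$. At $x_*=(0,\zeta(0)+r^s)$ we have $|G(x_*)|\ge ar^s/2$. It remains to show $\sigma_{\Sigma^\pm,1}(x_*)\le Cr^sM^{-1/2}$.

**Good cells.** Write $\nabla_lv=\sum_i\omega_iv(p_{l,i})$, so that $\nabla_lF=\nabla_l\hat g_2$. The ball of radius $\ell$ around $p_{l,0}$ contains at most $CR$ stage-1 evaluations. Testing (2) with a bump of height $\ell^s$ in this ball shows that $\nabla_lg$ has variance $v_l\ge c\ell^{2s}$ after stage 1.

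Stage 2 observes $\nabla_lg$ with noise variance at most $C/R$. Given stage 1, $\nabla_l\hat g_2$ is therefore Gaussian with variance at least $v_l^2/(v_l+C/R)\ge c\ell^{2s}$. For small $c_2$, the probability that $|\nabla_lF|<c_2\ell^s$ in more than half of the cells is at most $0.1$.

Let $U_l$ be the cube of side $4m\ell$ centered at $p_{l,0}$. These centers lie on a Lipschitz graph, so $n'\le CM$ in Lemma A.2. The function $F-\hat g_2$ is a polynomial of degree at most $q$, so (10) gives $\sum_lE_l(F)^2\le CM$. With probability at least $0.8$, (10) holds and at least a quarter of the cells satisfy both $|\nabla_lF|\ge c_2\ell^s$ and $E_l(F)\le C$. Call these cells good.

**The zero set is rough in a good cell.** Drop the index $l$ from the points, and let $P_l$ be the polynomial of Lemma A.2 for $F$. Then $|\nabla P_l-e_d|\le C\vartheta$ on $U_l$, and $|P_l(p_i)|\le C\vartheta\ell$. Starting from $p_i$, apply the map $x\mapsto x-P_l(x)e_d$ exactly $n_1$ times, and call the result $\tilde p_i$. Each step multiplies $|P_l|$ by at most $C\vartheta$. Hence
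$$|\tilde p_i-p_i|\le C\vartheta\ell,\qquad|P_l(\tilde p_i)|\le\vartheta\ell^s,$$
and the coordinates of $\tilde p_i$ are polynomials in $i$ of degree at most $q^{n_1}$.

Write $p_i'=\tilde p_i+\xi_ie_d$. From $F(p_i')=0$ and $|\nabla(F-P_l)|\le C\ell^{s-1}$ we obtain $\xi_i=-(F-P_l)(p_i)+O(\vartheta\ell^s)$. Since $\nabla_lP_l=0$,
$$|\xi_i|\le C\ell^s,\qquad\Big|\sum_i\omega_i\xi_i\Big|\ge c\ell^s.\tag{11}$$

**The variance.** Drop the simulator data, and let $\eta$ be admissible in (2) for the kernel $k$ and the data of task 1. Lemma A.2 for the single cube $U$ gives a polynomial $P$ with $\|\partial_d\eta-\partial_dP\|_U\le Cr^{s-1}=CM^{-1/2}$. By (W3), $\partial_dP$ oscillates by at most $Cr^\alpha$ on $U$, so its gradient is at most $Cr^{\alpha-1}$. With $\pi(z)=\partial_dP(z,0)$, this gives
$$\partial_d\eta(z,x_d)=\pi(z)+O(M^{-1/2})\qquad\text{whenever }|x_d|\le Cr^{s-\alpha}.\tag{12}$$

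In a good cell, a polynomial of degree at most $q$ evaluated at $\tilde p_i$ has degree below $m$ in $i$. Hence $|\sum_i\omega_i\eta(\tilde p_i)|\le C\ell^sE_l(\eta)$. Apply the mean value theorem between $\tilde p_i$ and $p_i'$. Then (11), (12) and Markov's polynomial inequality give
$$|\pi(z_l)|\le C\Big(\ell^{-s}\sum_i|\eta(p'_{l,i})|+E_l(\eta)+M^{-1/2}+\frac\ell r\|\pi\|\Big),$$
where $\|\pi\|$ is the supremum over $[-r/2,r/2]^{d-1}$.

Square this and sum over the good cells. By Lemma A.1(ii) in dimension $d-1$ and Lemma A.2,
$$cM\|\pi\|^2\le C+CM(\ell/r)^2\|\pi\|^2.$$
Since $\ell/r\to0$, we get $\|\pi\|\le CM^{-1/2}$. Finally, $|\eta(0,\zeta(0))|\le(MR)^{-1/2}\le r^sM^{-1/2}$, and integrating (12) gives $|\eta(x_*)|\le Cr^sM^{-1/2}$. By (2), this is the required bound on $\sigma_{\Sigma^\pm,1}(x_*)$. ∎
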